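# Optimal Regret and Round Complexity for Federated Linear Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated linear bandits with knapsacks (FBwK), $M$ clients choose among $K$ arms in $\mathbb R^d$ for $T$ time slots and spend a shared budget $B$. Xu, Zheng, Zheng and Wu bound the regret by $O((1+\mathrm{OPT}/B)\,d\sqrt{MT}\log MT)$ using $O(d\log MT)$ communication rounds. We give an algorithm, FedLogBwK, with expected regret $O((1+\mathrm{OPT}/B)\sqrt{dMT\min\{d,\log K\}})$ for $T\ge M$ and every budget. It uses $\lceil\log_2\log_2M\rceil$ rounds, whatever the horizon and the dimension. More generally, for large enough dimension, arm set and horizon, we show that the minimax regret with $R$ rounds is $\Theta((1+\mathrm{OPT}/B)\,d\sqrt{MT}\,M^{1/2^{R+1}})$, even if clients may trigger the rounds. We also allow clients to hold different arms. The same regret is then attainable, but the shared budget raises the round complexity to $\log_2\log_2T\pm O(1)$, already for two clients.**

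***Index Terms*—federated bandits, bandits with knapsacks, communication complexity, minimax regret**

## I. Introduction

An advertising campaign or a crowdsourcing platform acts through many mobile devices, all of which draw on one budget. Xu et al. [1] model this as Federated Bandits with Knapsacks (FBwK). Their algorithm, FedUCBwK, re-solves an optimistic linear program whenever a Gram determinant has grown by a constant factor. We ask how small the regret can be and how often the devices must synchronize. There are three obstacles.

The first is the unknown price of the budget. Penalty methods charge overspending at a rate close to $Z=\mathrm{OPT}/B$, and estimating $Z$ beforehand requires a large budget [2], [3].

The second is that rare synchronization gives few chances to correct an error. Requiring every confidence set to hold, at every client, adds logarithmic factors to the regret.

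The third is that the budget couples the clients. If their arms differ, an equal split can cause linear regret, so the split itself must be learned.

Our contributions are as follows.

- We replace the constrained problem by a concave objective with a logarithmic reward term. It is an exact penalty for every instance and does not involve $Z$ (Lemma 1).
- We design FedLogBwK and bound its regret for every number of rounds, with several resources and with different arm sets (Theorems 1–3). A contraction across epochs replaces the union bound.
- In the model of [1], we prove a lower bound that matches in $d$, $M$, $T$, $R$ and $Z$ simultaneously when $K\ge2^d$, $d=\Omega((R+1)^3)$ and $T$ is large (Theorem 4).
- We prove that with different arm sets no horizon-free number of rounds suffices, and we determine the trade-off in constant dimension (Theorem 5).

The table compares the guarantees in the model of [1], for $T\ge M\ge4$ and $K\ge2$.

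| | FedUCBwK [1] | FedLogBwK |
|---|---|---|
| Regret divided by $1+Z$ | $O(d\sqrt{MT}\log MT)$ | $O(\sqrt{dMT\min\{d,\log K\}})$ |
| Rounds | $O(d\log MT)$ | $\log_2\log_2M+O(1)$ |
| Numbers sent | $O(Md^2(d+K)\log MT)$ | $O((M+\min\{K,d^2\})\log\log M)$ |
| Optimization problems | $O(Md\log MT)$ | $O(M\log\log T)$ |

Our regret entry is in expectation. Theorem 1 also gives a high-probability bound.

## II. Related Work

For unconstrained linear bandits with fixed arms, phased elimination has regret $\tilde O(\sqrt{dT\log K})$ [4]. Wang [5] recently obtained $O(d\sqrt T)$ without logarithms. Doubly exponential epoch schedules come from batched bandits [6], [7], and our lower bounds use the pigeonhole argument over time windows of [7]. Our update combines the log-determinant barrier of Foster et al. [8], an epoch-to-epoch induction in the spirit of Simchi-Levi and Xu [9], and the robust estimation and min-max fit of Camilleri et al. [10].

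**Distributed and Federated Bandits** Wang et al. [11] obtain near-optimal regret for linear bandits with $\tilde O(Md)$ communication, logarithmic in $T$. For unstructured arms they remove the dependence on $T$ through a private burn-in, an idea we reuse. Huang et al. [12] introduce multi-client optimal designs. Amani et al. [13] and Salgia and Zhao [14] prove lower bounds on the amount of data sent. Karpov and Zhang [15] trade rounds against gap-dependent regret, and we borrow their projection of a protocol onto one client's view. None of these works has a knapsack constraint. The closest work to ours is [1].

**Bandits with Knapsacks** Badanidiyuru et al. [16] introduced the problem and determined its regret, up to logarithms, for unstructured arms with outcomes in $[0,1]$. Their rate benefits from nonnegative outcomes at small budgets, whereas the model of [1] allows signed noise. For a single learner with linear outcomes, Agrawal and Devanur [2] obtain $\tilde O((1+Z)d\sqrt T)$ when $B=\Omega(dT^{3/4})$; see also [17]. Han et al. [18] obtain $\tilde O(\sqrt{dKT})$ for one resource when $B=\Omega(T)$. These linear results allow changing contexts, which ours do not. For fixed arms, Theorem 1 improves on them already at $M=1$. Hiding the hard instance in the costs, as we do in Theorem 4, follows [16], [18].

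## III. Preliminaries

There are $M$ clients, $T$ slots and $K$ arms with known features $x_1,\dots,x_K\in\mathbb R^d$. Put $N=MT$. In slot $t$, client $m$ pulls an arm $a_{t,m}\in A_m\cup\{0\}$, where $A_m\subseteq[K]$. Arm $0$ is the usual null arm: $x_0=0$, and it earns and consumes nothing. Without loss of generality, the sets $A_m$ cover $[K]$ and the features span $\mathbb R^d$.

There are $\ell\ge1$ resources, each with budget $B>0$, and $b=B/N$. The clients have *common arms* if every $A_m=[K]$. The model analyzed in [1] has common arms and $\ell=1$. It uses the null arm implicitly when it scales down a solution of its linear program.

**Linear Structure of Rewards and Costs** A pull of arm $a$ returns $y_i=\langle\theta_i,x_a\rangle+\eta_i$ for $i=0,\dots,\ell$, with unknown $\theta_i$. Here $y_0$ is the reward and $y_1,\dots,y_\ell$ are the costs. All means lie in $[0,1]$, and $|\eta_i|\le1$. We order the pulls by slot and then by client. Each noise term has mean zero given the current arm and everything earlier.

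**Computation** As in [1], we count optimization problems. All of ours are convex, and we assume that they are solved exactly.

**Communication** A round is one exchange between the server and the clients after a slot. We count both rounds and transmitted numbers. Set-up that does not depend on observations is not a round.

Our algorithm fixes its rounds in advance. Our lower bounds cover a wider class of protocols: any client or the server may call a round based on what it has seen, messages are unlimited, and randomness may be shared. An $R$-round protocol uses at most $R$ rounds in every run.

**Privacy** Outcomes leave a client only as per-arm sums over an epoch. Our server needs the features; with common arms, any client can do the server's computation. We make no differential-privacy claim.

**Regret** The run stops at the first slot after which the total consumption of some resource is at least $B$. That slot earns nothing. Let $\tau$ be the number of slots before it, with $\tau=T$ if the run never stops. Then
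$$\mathrm{Regret}(T)=\mathrm{OPT}-\sum_{t\le\tau}\sum_{m=1}^M\langle\theta_0,x_{a_{t,m}}\rangle .$$

For a confidence parameter $\delta\in(0,1]$, define
$$L=\min\{\log K,\ d\log5\}+\log\frac{2(\ell+1)}{\delta},\qquad H=dL .$$
Note that $L>1$. For a random variable $X$ we write $\|X\|_L=(\mathbb E|X|^L)^{1/L}$. The letters $c$ and $C$ denote positive universal constants.

## IV. OPT for FBwK

### A. The LP Benchmark

A policy $p=(p_1,\dots,p_M)$ gives each client a distribution on $A_m\cup\{0\}$. Put
$$\bar p=\frac1M\sum_mp_m,\qquad x(p)=\sum_a\bar p(a)x_a,\qquad V(p)=\sum_a\bar p(a)x_ax_a^\top .$$
Its mean reward is $r(p)=\langle\theta_0,x(p)\rangle$, and its mean costs are $c_i(p)=\langle\theta_i,x(p)\rangle$. Let $p^*$ attain
$$v=\max\{r(p):\ c_i(p)\le b\text{ for }i=1,\dots,\ell\}.$$
We set $\mathrm{OPT}=Nv$, so that $Z=\mathrm{OPT}/B=v/b$. With common arms this is the benchmark OPT-FED used in the analysis of [1].

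### B. An Exact Penalty That Does Not Need $Z$

Let $\phi(r)=b\log(1+r/b)$ for $r\ge0$, and $\phi(r)=r$ for $r<0$. This function is concave and 1-Lipschitz. Define
$$\nu(p)=\max_{1\le i\le\ell}(c_i(p)-b)_+,\qquad f(p)=\phi(r(p))-2\nu(p),\qquad g(p)=\phi(v)-f(p).$$
Then $g$ is convex and $g(p^*)=0$. This one gap controls both overspending and lost reward.

**Lemma 1.** *Every policy $p$ satisfies $\nu(p)\le g(p)\le3$ and $v-r(p)\le(1+Z)g(p)$.*

*Proof.* Multiply the probabilities of all non-null arms by $b/(b+\nu(p))$. The resulting policy is feasible, so $r(p)\le v(1+\nu(p)/b)$. Hence $b+r(p)\le(b+v)(1+\nu(p)/b)$. Taking logarithms gives $\phi(r(p))\le\phi(v)+\nu(p)$, that is, $g(p)\ge\nu(p)$. Also $g(p)\le v+2\le3$. Finally, by concavity,
$$g(p)\ge\phi(v)-\phi(r(p))\ge\phi'(v)(v-r(p))=\frac{v-r(p)}{1+Z}.\qquad\blacksquare$$

## V. Design of FedLogBwK

Time is divided into epochs. During an epoch the policy $q$ is fixed, $V(q)$ is invertible, and client $m$ draws its arms independently from $q_m$. The quantity
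$$\omega_q(p)=\frac1d\operatorname{tr}\big(V(q)^{-1}V(p)\big)$$
measures how poorly data from $q$ covers a policy $p$. It is linear in $p$ and convex in $q$. The initial policy $q^0$ maximizes $\log\det V(p)$.

**The update.** Suppose that an epoch with policy $q$ contained $n$ pulls, null pulls included. Let $\Sigma_{a,i}$ be the sum of $y_i$ over its pulls of arm $a$. Put $V=V(q)$, $u_a=V^{-1/2}x_a$ and $\epsilon=\sqrt{H/n}$.

If $K\le5^d$, let $\mathcal Z$ consist of the nonzero vectors $u_a$, normalized to unit length. Otherwise let $\mathcal Z$ be the net of Lemma 4. In both cases $2(\ell+1)|\mathcal Z|\le e^L$, and
$$|\langle u_a,\zeta\rangle|\le2\|u_a\|_2\max_{z\in\mathcal Z}|\langle z,\zeta\rangle|\qquad\text{for all }a\text{ and all }\zeta\in\mathbb R^d.\tag{1}$$
Let $\operatorname{clip}$ denote projection onto $[-\sqrt{n/L},\sqrt{n/L}]$. The procedure Update has three steps.

1. *Fit.* For $i=0,\dots,\ell$, compute
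$$\hat y_{z,i}=\frac1n\sum_a\operatorname{clip}(\langle z,u_a\rangle)\Sigma_{a,i},\qquad\hat\theta_i\in\arg\min_\vartheta\max_{z\in\mathcal Z}\big|\langle z,V^{1/2}\vartheta\rangle-\hat y_{z,i}\big|.$$
2. *Optimize.* Let $\hat f$ be $f$ with each $\theta_i$ replaced by $\hat\theta_i$. Compute
$$q^+\in\arg\max_p\ \hat f(p)-\epsilon\,\omega_q(p)+\frac{4\epsilon}{d}\log\det V(p).\tag{2}$$
3. *Sparsify.* Replace $q^+$ by a vertex of the polytope of policies with the same $x(\cdot)$ and $V(\cdot)$.

Step 3 preserves optimality in (2), and the barrier keeps $V(q^+)$ invertible.

**The schedule.** For $\rho\ge1$ and $R\in\{0,1,\dots,\infty\}$, put
$$T_j=T\,4^{-j}\rho^{\,2-2^{j+1}}.$$
Let $J$ be the least index with $J=R$ or $T_J\le1$. Then $\mathrm{Grid}(T,R,\rho)$ is the list of epoch lengths $\lceil T_J\rceil,\lceil T_{J-1}\rceil,\dots,\lceil T_0\rceil=T$. Since $T_j>1$ for $j<J$,
$$\sum_{j<J}\frac{\lceil T_j\rceil}{\sqrt{\lceil T_{j+1}\rceil}}\le\sum_{j<J}\frac{2T_j}{\sqrt{T_{j+1}}}=\sum_{j<J}2^{2-j}\rho\sqrt T\le8\rho\sqrt T.\tag{3}$$

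Given a limit of $R$ rounds, the *joint epochs* follow $\mathrm{Grid}(T,R,\rho)$ with
$$\rho=\begin{cases}M^{1/2^{R+1}}&\text{for common arms},\\ \max\{1,N/H\}^{1/(2^{R+2}-2)}&\text{for arbitrary arm sets}.\end{cases}\tag{4}$$
Let $t_1=\lceil T_J\rceil$ be the length of the first joint epoch. Play ends after slot $T$, even in the middle of an epoch.

> **Algorithm 1: FedLogBwK, client $m$**
>
> 1. *Common arms:* warm up alone on $\mathrm{Grid}(t_1,\infty,2)$. Start from the one-client policy $q^0$. After each epoch except the last, apply Update to your own data, as a one-client system with the same $b$. The last warm-up epoch has length $t_1$ and also serves as the first joint epoch.
>
>    *Arbitrary arm sets:* play $q^0_m$ in the first joint epoch.
> 2. After each joint epoch except the last, send your sums for the arms in the support of $q_m$. If the epoch ended the warm-up, send $q_m$ too. Receive a new $q_m$ and play it in the next joint epoch.

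> **Algorithm 2: FedLogBwK, central server**
>
> In each round, add up the clients' sums, apply Update to the joint policy $q$, and send $q^+_m$ to client $m$.

## VI. Theoretical Analysis

We bound the regret first, and then the computation and the communication.

### A. Regret Analysis

**Theorem 1.** *For every $B>0$ and every integer $R\ge0$, FedLogBwK uses at most $R$ rounds. Both in expectation and with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le C\Big(1+\frac{\mathrm{OPT}}B\Big)\Big(\rho\sqrt{dL\,MT}+M\Big),$$
*where $\rho$ is given by (4).*

Suppose $T\ge M\ge2$. Then the term $M$ is dominated. Moreover $\rho\le2$ for $R=\lceil\log_2\log_2M\rceil$ with common arms, and for $R=\lceil\log_2\log_2T\rceil$ with arbitrary arm sets. For shorter horizons, some term of order $M$ is unavoidable, because the first slot is played without data. The initial sweep of FedUCBwK incurs such a term as well, although the bound in [1] does not display it.

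The proof uses two lemmas about a single update.

**Lemma 2.** *For each update there is a random variable $\xi\ge0$ with $\|\xi\|_L\le30$ such that, for all $i$ and all policies $p$,*
$$|\langle\hat\theta_i-\theta_i,x(p)\rangle|\le4\epsilon\sqrt{\xi\,\omega_q(p)}.$$

*Proof.* Condition on the history before the epoch, and fix $z$ and $i$. For its $s$-th pull, let $X_s=\operatorname{clip}(\langle z,u_{a_s}\rangle)y_{s,i}$. Let $\mathbb E_s$ denote expectation given everything before that arm is drawn. We use two identities:
$$\sum_a\bar q(a)\langle z,u_a\rangle^2=1,\qquad\sum_a\bar q(a)\langle z,u_a\rangle\langle\theta_i,x_a\rangle=\langle z,V^{1/2}\theta_i\rangle.$$
Since $|\operatorname{clip}(\alpha)-\alpha|\le\alpha^2\sqrt{L/n}$ and the means lie in $[0,1]$,
$$\Big|\frac1n\sum_s\mathbb E_sX_s-\langle z,V^{1/2}\theta_i\rangle\Big|\le\sqrt{L/n}.\tag{5}$$

Put $\lambda=\frac12\sqrt{L/n}$. As $|y_{s,i}|\le2$, we have $|\lambda X_s|\le1$ and $\sum_s\mathbb E_sX_s^2\le4n$. The inequality $e^\alpha\le1+\alpha+\alpha^2$, valid for $|\alpha|\le1$, gives
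$$\mathbb E_se^{\pm\lambda(X_s-\mathbb E_sX_s)}\le e^{\lambda^2\mathbb E_sX_s^2},\qquad\text{hence}\qquad\mathbb E\,e^{\pm\lambda\sum_s(X_s-\mathbb E_sX_s)}\le e^{4n\lambda^2}=e^L.$$

Let $U=\frac\lambda L\max_{z,i}|\sum_s(X_s-\mathbb E_sX_s)|$. Summing over $z$, $i$ and both signs yields $\mathbb Ee^{LU}\le e^{2L}$. Set $\xi=(1+2U)^2$. Then $\xi\le4e^U$, so $\|\xi\|_L\le4e^2\le30$.

By (5), $|\hat y_{z,i}-\langle z,V^{1/2}\theta_i\rangle|\le\sqrt{\xi L/n}$ for all $z$ and $i$. The minimizer $\hat\theta_i$ fits at least as well as $\theta_i$, so
$$\max_z|\langle z,V^{1/2}(\hat\theta_i-\theta_i)\rangle|\le2\sqrt{\xi L/n}.$$
By (1), $|\langle\hat\theta_i-\theta_i,x_a\rangle|\le4\|u_a\|_2\sqrt{\xi L/n}$. Finally, $\sum_a\bar p(a)\|u_a\|_2\le\sqrt{d\,\omega_q(p)}$ by Cauchy–Schwarz. $\blacksquare$

Write $w(q)=\omega_q(p^*)$. The next lemma shows that poor coverage of $p^*$ is repaired at a geometric rate.

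**Lemma 3.** *We have $w(q^0)\le1$, and each update satisfies*
$$g(q^+)+4\epsilon\,w(q^+)\le\epsilon\,\big(2w(q)+4+72\xi\big).\tag{6}$$
*Consequently, with $C_0=1100$, if $\|w(q)\|_L\le C_0$, then $\|w(q^+)\|_L\le C_0$ and $\|g(q^+)\|_L\le4C_0\epsilon$.*

*Proof.* At a policy $q'$, the derivative of $\frac1d\log\det V(\cdot)$ in the direction $p^*-q'$ equals $w(q')-1$. At $q^0$ this derivative is nonpositive, which proves the first claim.

The function $h=\hat f-\epsilon\omega_q$ is concave. Moving from $q^+$ toward $p^*$ cannot increase the objective in (2), so
$$h(p^*)-h(q^+)+4\epsilon\,(w(q^+)-1)\le0.\tag{7}$$
Since $\phi$ is 1-Lipschitz, Lemma 2 gives, for every $p$,
$$|\hat f(p)-f(p)|\le12\epsilon\sqrt{\xi\omega_q(p)}\le\epsilon\,\omega_q(p)+36\epsilon\xi.$$
Thus $h(q^+)\le f(q^+)+36\epsilon\xi$ and $h(p^*)\ge f(p^*)-2\epsilon w(q)-36\epsilon\xi$. Substituting into (7) proves (6).

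Both terms on the left of (6) are nonnegative, and $\epsilon$ is deterministic. The last claim follows from Minkowski's inequality and $2C_0+4+72\cdot30\le4C_0$. $\blacksquare$

*Proof of Theorem 1.* For the analysis, continue the process past any stop, with zero noise. Let $q_t$ be the joint policy in slot $t$, and put $G=M\sum_{t\le T}g(q_t)$. We first show that
$$\|G\|_L\le C(\rho\sqrt{HN}+M).\tag{8}$$

*Later joint epochs.* Suppose that the policy of the first joint epoch satisfies $\|w(q)\|_L\le C_0$. By Lemma 3 and induction, for $j<J$ the policy of the epoch of length $\lceil T_j\rceil$ satisfies
$$\|g\|_L\le4C_0\sqrt{H/(M\lceil T_{j+1}\rceil)}.$$
By (3), these epochs contribute at most $32C_0\rho\sqrt{HN}$ to $\|G\|_L$. It remains to verify the supposition and to bound the contribution of the earlier slots.

*Arbitrary arm sets.* Here $w(q^0)\le1$. The first epoch has length at most $T_R+1$, so it contributes at most $3MT_R+3M$. By (4), $\rho^{2^{R+1}-1}\ge\sqrt{N/H}$. Hence $MT_R\le N\rho^{2-2^{R+1}}\le\rho\sqrt{HN}$, and (8) follows.

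*Common arms.* The functions $g$ and $w$ depend only on the average distribution, which ranges over the whole simplex. We may therefore take all components of $p^*$ equal and use the same $g$ and $w$ in each one-client system. By convexity,
$$g(q)\le\frac1M\sum_mg(q_m),\qquad w(q)\le\frac1M\sum_mw(q_m).\tag{9}$$
Lemma 3 gives $\|w(q_m)\|_L\le C_0$ throughout the warm-up. By (9) and Minkowski's inequality, the supposition holds.

The first warm-up epoch has length one. Apply the estimate for later epochs with one client, horizon $t_1$ and $\rho=2$. Together with (9), it shows that the warm-up contributes at most $3M+64C_0M\sqrt{Ht_1}$. The second term is absent if $t_1=1$. If $t_1>1$, then $J=R$ and $t_1\le2T_R\le2T\rho^2/M$. So $M\sqrt{Ht_1}\le\rho\sqrt{2HN}$, and (8) follows.

*From gaps to regret.* For each resource, consider the running sum over pulls of the realized cost minus its mean under $q_{t,m}$. Consider also the corresponding sum for $\langle\theta_0,x_{a_{t,m}}\rangle$. These are $\ell+1$ martingales with increments in $[-2,2]$. Let $D$ be the largest absolute value that any of them attains in $N$ pulls.

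Lemma 5 gives $\Pr(D\ge y)\le e^{L-y^2/(8N)}$. So $D^2/(8N)$ is stochastically dominated by $L+E$, where $E$ is a standard exponential variable. Since $\|E\|_L\le L$, we get $\|D\|_L\le4\sqrt{NL}$.

By Lemma 1, the reward collected is at least
$$M\sum_{t\le\tau}r(q_t)-D\ge Mv\tau-(1+Z)G-D.$$
If $\tau<T$, some resource reaches $B$ in slot $\tau+1$. Lemma 1 then gives $MbT\le Mb(\tau+1)+G+D$. Multiplying by $Z=v/b$ yields $Mv(T-\tau)\le Z(G+D)+M$, which also holds if $\tau=T$. Therefore
$$\mathrm{Regret}(T)\le X:=(1+2Z)G+(1+Z)D+M.$$
By (8), $\|X\|_L\le C(1+Z)(\rho\sqrt{HN}+M)$. Finally, $\mathbb EX\le\|X\|_L$, and Markov's inequality gives $\Pr(X\ge e\|X\|_L)\le e^{-L}\le\delta$. $\blacksquare$

*Remark.* As in [1], a safety margin avoids early termination. Let $W$ be $e$ times our bound on $\|G+D\|_L$; it does not depend on $B$. If $W\le B/2$, run the algorithm with budget $B-W$. This lowers OPT by at most $ZW$ and at most doubles $Z$. With probability at least $1-\delta$, the true budget is then never reached. If $W>B/2$, idling has regret at most $2ZW$. In both cases only the constant in Theorem 1 changes.

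### B. Computation Cost

**Theorem 2.** *The server solves $O(R+1)$ convex programs. Each client solves $O(\log\log 4T)$ convex programs in the warm-up, and none afterwards.*

*Proof.* One program gives $q^0$. An update consists of two linear programs and the concave maximization (2). The server performs at most $R$ updates. In $\mathrm{Grid}(t_1,\infty,2)$, the term with index $j$ is at most one as soon as $2^{j+1}\ge\log_2(4t_1)$, and $t_1\le T$. $\blacksquare$

This is a count of problems, as in [1]. Program (2) is more expensive than a linear program.

### C. Communication Cost

**Theorem 3.** *Let $S=\min\{K,d(d+3)/2\}$. Each round transmits $O(\ell(M+S))$ numbers, except the first, which transmits $O(\ell MS)$. With at most one extra round, the total becomes $O(\ell(M+S)(R+1))$ and the regret bound is unchanged.*

*Proof.* The polytope in Step 3 is defined by nonnegativity and by equations of rank at most $M+S$. A vertex therefore has at most $M+S$ nonzero entries over all clients. Each entry costs $O(\ell)$ numbers to send and to report on. We sparsify $q^0$ in the same way. In the warm-up, each client's own policy has at most $1+S$ nonzero entries, which accounts for the exception.

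To remove the exception, add a round just before the last warm-up epoch. Client 1 uploads its distribution, and the server hands out a sparse joint policy with the same $x(\cdot)$ and $V(\cdot)$. This policy has the same $g$ and $w$ as client 1's distribution, so the proof of Theorem 1 applies unchanged. $\blacksquare$

## VII. Lower Bounds

Both proofs use one resource and independent outcomes. They also share the following device.

Take reals $T\ge T_0>\dots>T_R\ge4$ and $T_{R+1}=0$, with $T_{j+1}\le T_j/2$. Let the *window* $W_j$ be the set of slots in $(T_{j+1},T_j]$, so that $|W_j|\ge T_j/4$. A window is *silent* if no round follows any of its slots. In every run of an $R$-round protocol, at least one of the $R+1$ windows is silent.

The *$j$-th muted run* uses the same random seeds and the same table of outcomes as the real run, but suppresses every round that follows a slot later than $T_{j+1}$. A client whose call is suppressed idles from then on. If $W_j$ is silent, the two runs agree on $W_j$. We let all runs continue after the budget is reached, without reward and within the same limit on rounds.

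### A. Common Arms

**Theorem 4.** *Let $k\ge(R+1)^3$ and $s\ge64$ be integers, let $b,v\in(0,1/8]$, and let $T\ge CMk^2s/\min\{b,v\}^2$. There is a common set of at most $s^{7k}$ arms, in dimension at most $13ks$, with the following property. For every $R$-round protocol, some instance with $B=bN$ and $\mathrm{OPT}=vN$ has*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,(1+Z)\,k\sqrt{sN}\;M^{1/2^{R+1}}.$$
*For protocols with unlimited rounds, the bound holds for every $k\ge1$ without the last factor.*

*Proof.* Put $\rho=M^{1/2^{R+1}}$, and suppose first that $\rho\ge6$.

*Windows.* Let $T_j=T\,16^j\rho^{2-2^{j+1}}$ for $j\le R$. These values satisfy the conditions above, and $T_R=16^R\rho^2T/M$. Put $n_j=MT_{j+1}+T_j$.

For $j<R$ we have $T_j/T_{j+1}\le\rho^{2^R}\le M$, so $n_j\le2MT_{j+1}$. We also have $T_j/\sqrt{T_{j+1}}=4^{j-1}\rho\sqrt T$. For $j=R$ we have $n_R=T_R$. In both cases,
$$MT_j/\sqrt{n_j}\ge4^j\rho\sqrt N/6.\tag{10}$$

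*Arms.* For each scale $j\le R$, take $k_j=\lceil k2^{-j}\rceil$ coordinates, each with $s_j=s(j+1)^2$ possible values. An arm chooses one value in every coordinate. Its feature vector concatenates the indicator vectors of these choices.

Since $\sum_{j\ge0}(j+1)^22^{-j}=12$ and $k\ge(R+1)^3$, we have $\sum_jk_j(j+1)^2\le13k$ and $\sum_jk_j\le3k$. So the dimension is at most $13ks$, and $\log K\le3k\log s+13k\le7k\log s$.

Draw a hidden arm $\sigma$ uniformly at random. Define
$$\Delta_j=\frac{2^{-j}}{32}\sqrt{\frac s{n_j}},\qquad\gamma(a)=\sum_j\Delta_j\cdot\#\{\text{coordinates of scale }j\text{ in which }a\text{ differs from }\sigma\}.$$
The null arm counts as differing in every coordinate. Since $n_j\ge T/M$, we have $\gamma\le k\sqrt{sM/T}\le\min\{b,v\}$.

*Instances.* If $Z\le1$, each non-null arm $a$ has mean reward $v-\gamma(a)$ and cost exactly $0$. If $Z>1$, it has reward exactly $v$ and mean cost $b+\gamma(a)$. The random outcome takes the values $\pm1/2$. All means are linear in the features and lie in $[0,1/4]$. In both cases $\mathrm{OPT}=vN$.

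*Total loss.* Let $\Gamma=\sum_{t\le T}\sum_m\gamma(a_{t,m})$. Fix a client, a slot in $W_j$ and a coordinate $i$ of scale $j$. In the $j$-th muted run, that client's choice is the output of a sequential strategy with at most $n_j$ pulls: all pulls up to slot $T_{j+1}$, followed by the client's own.

Fix the other coordinates of $\sigma$. Let $Q$ be the environment in which every value of coordinate $i$ is penalized. It does not depend on $\sigma_i$, and it differs from the true environment only on arms with $a_i=\sigma_i$. By Lemma 6, the KL divergence from $Q$ to the true environment, averaged over $\sigma_i$, is at most $6\Delta_j^2n_j/s_j$. By the inequalities of Pinsker and Jensen, the client chooses the value $\sigma_i$ with probability at most
$$\frac1{s_j}+\sqrt{\frac{3\Delta_j^2n_j}{s_j}}\le\frac1{64(j+1)^2}+\frac{2^{-j}}{16}.$$

Call scale $j$ *lucky* if, in the $j$-th muted run, at least half of these $M|W_j|k_j$ choices are correct. By Markov's inequality and a union bound, some scale is lucky with probability at most $2(\pi^2/384+1/8)<1/2$. If no scale is lucky, take a silent window $W_j$. Then (10) gives
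$$\Gamma\ge\tfrac12M|W_j|k_j\Delta_j\ge k\rho\sqrt{sN}/1536.$$
Hence
$$\mathbb E\Gamma\ge c\,k\rho\sqrt{sN}.\tag{11}$$

If $\rho<6$ or the rounds are unlimited, use only scale $0$, with $W_0=[T]$, $n_0=N$ and the real run in place of the muted run. The same argument gives $\mathbb E\Gamma\ge k\sqrt{sN}/128$. So (11) holds again, with $\rho=1$ in the unlimited case.

*From loss to regret.* If $Z\le1$, the regret is at least $\Gamma\ge(1+Z)\Gamma/2$.

If $Z>1$, let $P$ be the number of non-null pulls in the first $\tau$ slots, and let $\Gamma'$ be their total loss. The regret equals $v(N-P)$. Consumption up to the stopping time $\min\{\tau+1,T\}$ is at most $B+M$. Optional stopping therefore gives $\mathbb E[bP+\Gamma']\le bN+M$. Also $\Gamma\le\Gamma'+b(N-P)$. Combining the two,
$$\mathbb E\Gamma\le2b\,\mathbb E[N-P]+M.$$
For $C$ large enough, (11) gives $\mathbb E\Gamma\ge2M$. The expected regret is then at least $Z\,\mathbb E\Gamma/4\ge(1+Z)\,\mathbb E\Gamma/8$.

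In both cases, some $\sigma$ attains at least the average. $\blacksquare$

On these instances $H=O(k^2s\log s)$ for constant $\delta$. So Theorems 1 and 4 differ by a factor $O(\sqrt{\log s})$. Taking $s=64$ and $k=\lfloor d/832\rfloor$ gives the following.

**Corollary 1.** *Let $d\ge832(R+1)^3$, $K\ge2^d$, $b,v\in(0,1/8]$ and $T\ge CMd^2/\min\{b,v\}^2$. Consider the common-arm, one-resource instances with at most $K$ arms, dimension at most $d$, $B=bN$ and $\mathrm{OPT}=vN$. The minimax expected regret of $R$-round protocols on this class is*
$$\Theta\Big(\Big(1+\frac{\mathrm{OPT}}B\Big)\,d\sqrt{MT}\;M^{1/2^{R+1}}\Big),$$
*with universal constants. In particular, if $M\ge2$ and $d\ge832(\log_2\log_2M+2)^3$, then $\log_2\log_2M\pm O(1)$ rounds are necessary and sufficient for regret of the same order as with unlimited communication.*

### B. Different Arm Sets

Two clients attain $O(\sqrt T)$ regret with no communication if they have common arms, or if there is no budget. This fails when different arms compete for one budget.

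**Theorem 5.** *Let $M$ be even, $T\ge2M$, $d=K=2$ and $B=N/2$. Let the features be the standard basis vectors. Give half of the clients only arm 1, and the other half only arm 2. For every $R$-round protocol, some instance with $Z\le1$ has*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,\sqrt N\;N^{1/(2^{R+2}-2)}.$$

This matches Theorem 1 up to a universal constant, for every $R$. Thus $\log_2\log_2T\pm O(1)$ rounds are necessary and sufficient for regret $O(\sqrt N)$.

*Proof.* Each non-null pull costs exactly $1$. The rewards are Bernoulli with means $\mu_1,\mu_2\in[1/4,3/4]$. Hence $\mathrm{OPT}=B\max\{\mu_1,\mu_2\}$.

Group 1 has exactly $B$ opportunities to pull. Let $P$ be the number of its non-null pulls in the first $\tau$ slots. At most $B$ pulls are rewarded in total, so the regret is at least $(\mu_2-\mu_1)_+P+(\mu_1-\mu_2)_+(B-P)$.

The run cannot stop in the first $T/4$ slots. For a set $W$ of such slots, let $Y$ be the fraction of its opportunities in $W$ that group 1 uses. Then
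$$\mathrm{Regret}(T)\ge\frac{M|W|}2\big[(\mu_2-\mu_1)_+Y+(\mu_1-\mu_2)_+(1-Y)\big].\tag{12}$$
By Lemma 6, changing each mean by at most $\Delta$ changes the law of the first $n$ pulls by at most $2\Delta\sqrt n$ in total variation.

Put $\rho=N^{1/(2^{R+2}-2)}$. If $\rho<100$, take $\mu_1=1/2$ and $\mu_2=1/2\pm1/(8\sqrt N)$. The two laws are within total variation $1/2$. Applying (12) to the first $\lfloor T/4\rfloor$ slots gives regret at least $c\sqrt N$ on one of the two instances, as required. Assume from now on that $\rho\ge100$.

*Windows.* Let $T_j=\frac T4\,4096^j\rho^{2-2^{j+1}}$ for $j\le R$, and $n_j=\max\{1,MT_{j+1}\}$. Then $T_R=4096^R\rho\sqrt{T/M}/4$, and the conditions on windows hold. Direct calculation gives
$$MT_j/\sqrt{n_j}\ge64^j\rho\sqrt N/128\qquad(0\le j\le R).\tag{13}$$

Draw $\mu_1=\mu_2$ uniformly from $[1/4,3/4]$. Some window is always silent, so some $W_j$ is silent with probability at least $\alpha=2^{-j-1}$. Fix this $j$.

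Cut $[1/4,3/4]$ into equal intervals of length $\Delta$, where
$$\frac{\alpha^3}{8000\sqrt{n_j}}\le\Delta\le\frac{\alpha^3}{4000\sqrt{n_j}}.$$
Choose an interval $I$ such that, given $\mu_1=\mu_2\in I$, the window $W_j$ is silent with probability at least $\alpha$.

Let $h$ comprise all random seeds and all observations up to slot $T_{j+1}$. Let $Q$ be its law at one fixed point of $I^2$. Its law at any other point of $I^2$ is within total variation $\alpha^3/2000$ of $Q$.

*Silence factorizes.* Given $h$, the two groups evolve independently in the $j$-th muted run, and group $i$ depends only on $\mu_i$. Let $\psi_i(h,\mu_i)$ be the probability that group $i$ calls no round in $W_j$. The server's calls are determined by $h$, and we attribute them to group 1. Let $y(h,\mu_1)\le\psi_1(h,\mu_1)$ be the conditional expectation of $Y$ times the indicator that group 1 makes no call, with $W=W_j$.

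The real window is silent exactly when neither group calls. By (12), the expected regret at $(\mu_1,\mu_2)\in I^2$ is therefore at least $\frac12M|W_j|\,\mathbb EF$, where
$$F=\psi_2\big[(\mu_2-\mu_1)_+\,y+(\mu_1-\mu_2)_+(\psi_1-y)\big]\in[0,\Delta].$$
Put
$$u(h)=\frac1\Delta\int_I\psi_1(h,\mu)\psi_2(h,\mu)\,d\mu.$$
By the choice of $I$, $\mathbb E_Qu\ge\alpha-\alpha^3/2000\ge\alpha/2$.

*Silence at equal means forces errors at unequal means.* Fix $h$. Split $I$ into five consecutive pieces, each contributing $u/5$ to $u(h)$. Since $\psi_1\psi_2\le1$, each piece has length at least $u\Delta/5$.

Take $\mu_1$ in the middle piece. Keep only those $\mu_2$ in the first and last pieces, and use $\psi_2\ge\psi_1\psi_2$. This gives
$$\frac1\Delta\int_IF\,d\mu_2\ge\frac u5\cdot\frac{u\Delta}5\,\big[y+(\psi_1-y)\big]=\frac{u^2\Delta}{25}\,\psi_1(h,\mu_1).$$
Now integrate over the middle piece, using $\psi_1\ge\psi_1\psi_2$. The average of $F$ over $I^2$ is at least $\Delta u^3/125$.

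By Jensen's inequality, the $Q$-expectation of this average is at least $\Delta\alpha^3/1000$. Replacing $Q$ by the true law of $h$ loses at most $\Delta\alpha^3/2000$. So some pair in $I^2$ has expected regret at least
$$\frac{M|W_j|}2\cdot\frac{\Delta\alpha^3}{2000}\ge c\,\alpha^6\,\frac{MT_j}{\sqrt{n_j}}.$$
Since $\alpha^6=64^{-j-1}$, inequality (13) completes the proof. $\blacksquare$

## VIII. Conclusion

FedLogBwK improves the regret, the communication and the number of optimization problems guaranteed in [1]. With common arms, about $\log_2\log_2M$ rounds are necessary and sufficient for the centralized rate. When different arms compete for the budget, the answer becomes $\log_2\log_2T$.

Three gaps remain. Theorem 4 needs the dimension to grow with $R$. It also leaves a factor of up to $O(\sqrt{\log d})$ for arm sets of subexponential size. Theorem 5 settles the trade-off for different arm sets only when $d$ and $\mathrm{OPT}/B$ are bounded.

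## Appendix

The proofs use the following standard facts.

**Lemma 4** ([19, Sections 4.2 and 4.4])**.** *There is a set $\mathcal Z$ of at most $5^d$ unit vectors such that $\|\zeta\|_2\le2\max_{z\in\mathcal Z}\langle z,\zeta\rangle$ for all $\zeta\in\mathbb R^d$.*

**Lemma 5** (Maximal Azuma–Hoeffding inequality)**.** *If a martingale $(X_s)_{s\le N}$ starts at $0$ and has increments in $[-2,2]$, then $\Pr(\max_s|X_s|\ge y)\le2e^{-y^2/(8N)}$ for all $y>0$.*

**Lemma 6** ([4, Chapters 14 and 15])**.** *Run one sequential strategy, with a bounded number of pulls, in two environments with the same two possible outcomes. Suppose that arm $a$ has success probabilities $\pi_a,\pi'_a\in[1/4,3/4]$ in the two environments. Let $n_a$ be its number of pulls, and let $Q,Q'$ be the two laws of the seeds and observations. Then*
$$\mathrm{KL}(Q\|Q')\le6\sum_a\mathbb E_Q[n_a]\,(\pi_a-\pi_a')^2,\qquad\mathrm{TV}(Q,Q')\le\sqrt{\mathrm{KL}(Q\|Q')/2}.$$

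## References

[1] A. Xu, Z. Zheng, W. Zheng, and F. Wu, "Budget-constrained federated bandits for mobile applications."

[2] S. Agrawal and N. R. Devanur, "Linear contextual bandits with knapsacks," in *NeurIPS*, 2016.

[3] S. Agrawal, N. R. Devanur, and L. Li, "An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives," in *COLT*, 2016.

[4] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[5] K. Wang, "Arm elimination is optimal for linear bandits," arXiv:2612.23457, 2026.

[6] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, no. 2, 2016.

[7] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *NeurIPS*, 2019.

[8] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *NeurIPS*, 2020.

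[9] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, vol. 47, no. 3, 2022.

[10] R. Camilleri, K. Jamieson, and J. Katz-Samuels, "High-dimensional experimental design and kernel bandits," in *ICML*, 2021.

[11] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," in *ICLR*, 2020.

[12] R. Huang, W. Wu, J. Yang, and C. Shen, "Federated linear contextual bandits," in *NeurIPS*, 2021.

[13] S. Amani, T. Lattimore, A. György, and L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," in *ICML*, 2023.

[14] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," in *ICML*, 2023.

[15] N. Karpov and Q. Zhang, "Communication-efficient collaborative regret minimization in multi-armed bandits," in *AAAI*, 2024.

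[16] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," in *FOCS*, 2013.

[17] K. A. Sankararaman and A. Slivkins, "Bandits with knapsacks beyond the worst case," in *NeurIPS*, 2021.

[18] Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang, "Optimal contextual bandits with knapsacks under realizability via regression oracles," in *AISTATS*, 2023.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
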